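\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Unavoidable Changes of Mind under Random Actions, Mutual Trust and a Stubborn Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random actions model, a stubborn agent is known to convert a finite connected network almost surely, even if only one agent trusts it. We determine how far from monotone this convergence must be. Fix the step size, let $K$ agents on a connected undirected graph trust their neighbors equally, and let all ordinary agents start in full opposition to the stubborn one. If the degrees are bounded and one agent trusts the stubborn agent, then the agents switch actions at least $cK^{3/2}$ times in total, except with probability at most $e^{-c\sqrt K}$. A tree of maximum degree three attains this order. More generally, suppose that $m$ agents trust the stubborn agent, that ordinary agents have degree at most $\Delta\geq3$, and that $K>3m\Delta$. Then the smallest possible expected number of switches per agent, averaged with the degrees as weights, is of order $\sqrt{K/(m\Delta)}$. The same order holds for the voter model.
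\end{abstract}

\section{Introduction}
Repeated averaging is the basic mechanism in many models of opinion formation. In the model of DeGroot \cite{degroot}, the vector of opinions is multiplied in every round by a stochastic trust matrix $T$. Leshem and Scaglione \cite{leshem} considered agents who cannot see each other's opinions. In their random actions (RA) model, agent $k$ reveals only an action $A_k[n]\sim\mathrm{Bernoulli}(X_k[n])$, and the opinions evolve as
\begin{equation}\label{eq:ra}
X[n+1]=(1-\alpha)X[n]+\alpha TA[n],
\end{equation}
where $\alpha\in(0,1)$ is a step size.

An agent who never revises its opinion is called stubborn. Mobilia \cite{mobilia} studied the effect of one such agent in the voter model, and Ghaderi and Srikant \cite{ghaderi} bounded the convergence time of averaging with stubborn agents. Abrahamsson, Danev and Larsson \cite{adl19} showed that the hypothesis, taken from \cite{wai}, that everybody trusts the stubborn agent can be dropped. If the other agents are strongly connected, then one such agent is enough, and the RA model converges in probability to the stubborn opinion. They later obtained convergence almost surely and in all moments \cite{adl24}.

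These results leave open what a sample path looks like before it settles. If all ordinary agents start at $1$ and the stubborn agent holds $0$, then every DeGroot opinion decreases monotonically, and so does every expected opinion in the RA model. One may ask whether, at least on a well-chosen network, the RA agents can be converted with only a few changes of mind each.

Related work mostly concerns other quantities. Stubborn agents who disagree with each other cause fluctuations that last forever \cite{acemoglu}. For the voter model there are bounds on the consensus time, both without a stubborn agent \cite{berenbrink} and with one \cite{becchetti}, but a long consensus time need not involve many changes. The closest result that we know concerns the voter model on a connected regular graph with no stubborn agent. There the number of agents holding $1$ moves as in the gambler's ruin problem, so an even initial split gives $K^2/4$ changes in expectation on every such graph; compare the oblivious protocol in \cite{cooper}. With a stubborn agent the count depends on the graph, and we know of no earlier result on how small it can be.

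\section{Contributions}
Call the agents who trust the stubborn agent its \emph{followers}, and let $\bar N$ be the degree-weighted average number of times that an ordinary agent switches action. Consider connected undirected graphs with equal trust in all neighbors, $K$ agents, $m$ followers and ordinary degrees at most $\Delta$, where all ordinary agents start at $1$. For $\Delta\geq3$ and $K>3m\Delta$ we prove that
\begin{equation}\label{eq:main}
c_\alpha\sqrt{\frac{K}{m\Delta}}\leq\min\E[\bar N]\leq C_\alpha\sqrt{\frac{K}{m\Delta}},
\end{equation}
where the minimum is over all such graphs. This measures the cost of the weakened hypothesis in \cite{adl19}. With bounded degrees, the average agent switches $O(1)$ times in expectation if everybody is a follower. With one follower it switches at least of order $\sqrt K$ times, however the graph is chosen.

The lower bound in \eqref{eq:main} comes from a square-root law for weighted networks with mutual trust: if the DeGroot dynamics is still far from its limit after $2L$ rounds, then $\bar N$ is at least of order $\sqrt{L/\Delta}$. The law comes with an exponential tail bound. The upper bound is attained by networks built from binary trees whose edges are subdivided into paths of geometrically growing length.

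We add three complements. For bounded degrees, the opinions themselves make the same order of swings between the two extremes. The estimate \eqref{eq:main} also holds for the voter model. Finally, a path with unequal trust in the two directions needs only $O(1)$ switches per agent, so some symmetry of trust is necessary. Our bounds concern averages over the agents, and we do not determine how often the median agent switches.

\section{Models and Definitions}
Throughout, $\beta=\alpha(1-\alpha)$. The symbols $c_\alpha$ and $C_\alpha$ denote positive constants that depend only on $\alpha$ and may change from line to line. Inequalities between vectors hold entrywise.

\subsection{The RA Model with Mutual Trust}
Agent $1$ is stubborn, with $t_{11}=1$ and $X_1[n]=A_1[n]=0$. The ordinary agents form the set $\Or=\{2,\dots,K\}$. Their opinions and actions are collected in vectors $Y[n]$ and $B[n]$, indexed by $\Or$, and $Y[0]\in[0,1]^\Or$ is deterministic. Given the past, the actions at time $n$ are independent. Let $Q$ be the restriction of $T$ to $\Or$, and put $P=(1-\alpha)I+\alpha Q$. Then \eqref{eq:ra} reads
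\begin{equation}\label{eq:noise}
Y[n+1]=PY[n]+\alpha Q(B[n]-Y[n]).
\end{equation}
In particular, $\E Y[n]=P^nY[0]$ follows a DeGroot dynamics.

We say that the network has \emph{mutual trust} if there are weights $w_{ij}=w_{ji}\in\{0\}\cup[1,\infty)$, defining a connected graph on all $K$ agents, such that
\[
t_{ij}=\frac{w_{ij}}{d_i},\qquad d_i=\sum_{j=1}^Kw_{ij},\qquad i\in\Or.
\]
The network is \emph{simple} if all weights are $0$ or $1$ and there are no loops. Mutual trust is assumed unless we say otherwise. Let $\Delta$ be an upper bound on $d_i$ for $i\in\Or$, and put
\[
W=\sum_{i\in\Or}d_i\geq K-1,\qquad m=\sum_{i\in\Or}w_{i1}\geq1.
\]
In a simple network, $m$ is the number of followers.

The matrices $Q$ and $P$ are self-adjoint for the inner product $\ip{x}{y}=\sum_{i\in\Or}d_ix_iy_i$, and
\begin{equation}\label{eq:mass}
\ip{x}{\one}-\ip{Px}{\one}=\alpha\sum_{i\in\Or}w_{i1}x_i.
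\end{equation}
Hence the average DeGroot opinion
\[
p[n]=\ip{P^nY[0]}{\one}/W
\]
is non-increasing, and it falls by at most $m/W$ per round.

Every agent is connected to agent $1$, so $Q$ has spectral radius less than one (apply \cite[Lemma 1]{adl19} to each component of $\Or$). Let $H$ be the largest entry of $(I-Q)^{-1}\one$. Then
\begin{equation}\label{eq:H}
\sum_{n\geq0}\E Y[n]=\frac1\alpha(I-Q)^{-1}Y[0]\leq\frac H\alpha\one.
\end{equation}
Thus, almost surely, $Y[n]\to0$ and only finitely many actions equal $1$.

\subsection{Switches and Relapses}
Agent $k$ \emph{switches} at step $n$ if $A_k[n+1]\neq A_k[n]$. Let $N_k$ be its total number of switches, and let
\[
\bar N=\frac1W\sum_{k\in\Or}d_kN_k.
\]
For fixed $\varepsilon\in(0,1/2)$, a \emph{relapse} of agent $k$ is a passage of $X_k$ from $[0,\varepsilon]$ to $[1-\varepsilon,1]$. Let $R_k$ be the number of these upcrossings.

For $x\in[0,1]^\Or$, with the convention $x_1=0$, we measure indecision and disagreement by
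\[
u(x)=\sum_{i\in\Or}d_ix_i(1-x_i),\quad
v(x)=\sum_{i<j}w_{ij}|x_i-x_j|.
\]
Sums over $i<j$ include agent $1$. Finally, let
\[
D_k=\sum_{n\geq0}\E\big[X_k[n](1-X_k[n])\big].
\]

\section{Results}
We begin with the square-root law.

\begin{proposition}\label{prop:sqrt}
Consider a network with mutual trust. Let $L\geq14\Delta/\beta$ be an integer and let $p=p[2L]$. Then $\E[\bar N]\geq\frac{\beta p}{14}\sqrt{L/\Delta}$, and
\[
\PP\Big(\bar N\leq\frac{\beta p}{28}\sqrt{\frac L\Delta}\Big)
\leq\exp\Big(-\frac{pW}{4\sqrt{L\Delta}}\Big).
\]
\end{proposition}

The proof groups the agents into blocks of total degree $s$. A block whose average opinion stays away from $0$ and $1$ keeps producing switches. On the other hand, random actions need many switches to move the average of a large block to $0$ or $1$. These two costs balance at $s=\sqrt{L\Delta}$. We use two lemmas, whose proofs, like those of the later lemmas, are deferred to the appendix. The first provides the blocks.

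\begin{lemma}\label{lem:blocks}
For every $s>0$ there is a positive semidefinite quadratic form $f$ on $\mathbb R^\Or$ such that, whenever $0\leq x\leq y\leq\one$,
\begin{align}
f(x)&\leq\ip{x}{x},\label{eq:f1}\\
f(x)&\leq\ip{x}{\one}^2/s,\label{eq:f2}\\
\ip{x}{\one}-f(x)&\leq u(x)+sv(x)/2,\label{eq:f3}\\
0\leq f(y)-f(x)&\leq2\ip{y-x}{\one}.\label{eq:f4}
\end{align}
\end{lemma}

The second is a standard variance form of the bounded differences inequality; see \cite{mcdiarmid}.

\begin{lemma}\label{lem:mgf}
Let $B$ have independent entries $B_j\sim\mathrm{Bernoulli}(x_j)$. Suppose that the function $F$ changes by at most $c_j\leq1$ when its $j$th argument is changed. Then
\[
\log\E e^{F(B)}\leq\E F(B)+\sum_jc_j^2x_j(1-x_j).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:sqrt}]
We first construct a potential that must rise by $pW$ before the opinions reach zero. Then we show that it is unlikely to do so unless $u$ or $v$ accumulates. Last, we compare $u$ and $v$ with the number of switches.

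Take $f$ from Lemma \ref{lem:blocks} with $s=\sqrt{L\Delta}$, and define
\begin{equation}\label{eq:g}
g(x)=\frac1L\Big(\sum_{t=0}^{L-1}f(P^tx)-\sum_{t=0}^{2L-1}\ip{P^tx}{\one}\Big).
\end{equation}
By \eqref{eq:f1} we have $f(P^tx)\leq\ip{P^tx}{\one}$ for $x\in[0,1]^\Or$. Since $p[t]$ is non-increasing, it follows that
\begin{equation}\label{eq:ends}
g(Y[0])\leq-pW,\qquad g(0)=0.
\end{equation}

Condition on $Y[n]=x$, write $Y'=Y[n+1]$, and let $\mathbf e_j$ be the $j$th unit vector. By \eqref{eq:mass} and \eqref{eq:f2}, together with $\ip{Q\mathbf e_j}{\one}\leq d_j$, we have $f(P^tQ\mathbf e_j)\leq d_j^2/s$. The noise terms in \eqref{eq:noise} are independent and centered, so
\begin{align*}
\E f(P^tY')&=f(P^{t+1}x)+\alpha^2\sum_jx_j(1-x_j)f(P^tQ\mathbf e_j)\\
&\leq f(P^{t+1}x)+\Delta u(x)/s.
\end{align*}
Both sums in \eqref{eq:g} now telescope, and we get
\begin{equation}\label{eq:telescope}
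\begin{aligned}
\E g(Y')-g(x)\leq{}&\frac{f(P^Lx)-\ip{P^{2L}x}{\one}}{L}\\
&+\frac{\ip{x}{\one}-f(x)}{L}+\frac\Delta s u(x).
\end{aligned}
\end{equation}
The first term on the right is non-positive, because $P$ is non-negative and self-adjoint:
\begin{equation}\label{eq:sym}
\begin{aligned}
f(P^Lx)&\leq\ip{P^Lx}{P^Lx}\\
&\leq\ip{P^Lx}{P^L\one}=\ip{P^{2L}x}{\one}.
\end{aligned}
\end{equation}
Using \eqref{eq:f3}, $\Delta/s=s/L$ and $s\geq1$, we conclude that
\begin{equation}\label{eq:drift}
\E g(Y')-g(x)\leq\frac sL\Big(2u(x)+\frac{v(x)}2\Big).
\end{equation}

Changing $B_j[n]$ from $0$ to $1$ adds $\alpha Q\mathbf e_j$ to $Y'$. By \eqref{eq:f4}, each of the two sums in \eqref{eq:g} then increases by an amount in $[0,2Ld_j]$. Hence $g(Y')/s$ changes by at most $c_j=2d_j/s\leq1$, and
\[
\sum_jc_j^2x_j(1-x_j)\leq\frac{4\Delta}{s^2}u(x)=\frac4Lu(x).
\]
Put $a(x)=\max\{u(x),v(x)\}$. Lemma \ref{lem:mgf} and \eqref{eq:drift} give
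\[
\log\E e^{(g(Y')-g(x))/s}\leq7a(x)/L.
\]
Therefore
\[
\exp\Big(\frac{g(Y[n])}s-\frac7L\sum_{l<n}a(Y[l])\Big)
\]
is a super-martingale. Let $\Gamma=\sum_{n\geq0}a(Y[n])$, which is almost surely finite by \eqref{eq:H}. Since $Y[n]\to0$, Fatou's lemma and \eqref{eq:ends} yield
\begin{equation}\label{eq:gamma}
\E e^{-7\Gamma/L}\leq e^{-pW/s}.
\end{equation}

We turn to the switches. Let $\mathcal F_n$ be generated by the actions up to and including time $n$. Given $\mathcal F_n$, the agents switch at step $n$ independently, with probabilities $q_k=|X_k[n+1]-A_k[n]|$. As $A_k[n]\in\{0,1\}$, we have, omitting the time index $n$,
\[
q_k=(1-\alpha)|X_k-A_k|+\alpha\sum_jt_{kj}|A_j-A_k|.
\]
Consequently
\[
\sum_{k\in\Or}d_kq_k\geq\beta\sum_{k\in\Or}\Big(d_k|X_k-A_k|+\sum_jw_{kj}|A_j-A_k|\Big).
\]
The sum on the right is at least $u(Y[n])$, since $X_k(1-X_k)\leq|X_k-A_k|$. By the triangle inequality it is also at least $v(Y[n])$.

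Let $Z[n]$ be the total degree of the agents who switch at step $n$, and put $\mu=14/(\beta L)\leq1/\Delta$. Since $1-e^{-t}\geq t/2$ on $[0,1]$,
\[
\E[e^{-\mu Z[n]}\mid\mathcal F_n]\leq e^{-\frac\mu2\sum_kd_kq_k}\leq e^{-7a(Y[n])/L}.
\]
We have $\sum_nZ[n]=W\bar N$, so a second application of Fatou's lemma gives $\E e^{-\mu W\bar N+7\Gamma/L}\leq1$. Combining this with \eqref{eq:gamma} by the Cauchy--Schwarz inequality, we obtain
\[
\E e^{-\mu W\bar N/2}\leq e^{-pW/(2s)}.
\]
Since $p/(\mu s)=\frac{\beta p}{14}\sqrt{L/\Delta}$, the two claims follow from the inequalities of Jensen and Markov.
\end{proof}

With few followers, the DeGroot dynamics is slow on every graph. This gives a bound that depends on the network only through $W$, $m$ and $\Delta$.

\begin{proposition}\label{prop:lower}
Consider a network with mutual trust, and let $p_0=p[0]$. If $p_0W\geq60m\Delta/\beta$, then
\[
\PP\Big(\bar N\leq\frac{\beta p_0^{3/2}}{126}\sqrt{\frac W{m\Delta}}\Big)
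\leq\exp\Big(-\frac14\sqrt{\frac{p_0Wm}\Delta}\Big).
\]
\end{proposition}

\begin{proof}
Let $L=\lfloor p_0W/(4m)\rfloor$. The hypothesis gives $L\geq14\Delta/\beta$ and $L\geq p_0W/(5m)$. By \eqref{eq:mass}, $p[2L]\geq p_0-2Lm/W\geq p_0/2$. Now apply Proposition \ref{prop:sqrt}, noting that $56\sqrt5<126$.
\end{proof}

If $Y[0]=\one$, then $p_0=1$ and also $\bar N\geq1$. The lower bound in \eqref{eq:main} follows from Proposition \ref{prop:lower} when $W\geq60m\Delta/\beta$, and from $\bar N\geq1$ otherwise. The next proposition supplies the upper bound.

\begin{proposition}\label{prop:upper}
Let $m\geq1$, $\Delta\geq3$ and $K>3m\Delta$ be integers. There is a simple network with $K$ agents, $m$ followers, ordinary degrees at most $\Delta$ and irreducible $Q$ such that, for every $\alpha\in(0,1)$ and every $Y[0]$,
\[
\E[\bar N]\leq C_\alpha\sqrt{K/(m\Delta)}.
\]
For $m=1$ the network is a tree.
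\end{proposition}

The convergence proof in \cite{adl19}, following \cite{leshem}, examines the conditional variance of one weighted sum of all opinions. The next lemma localizes that argument, with weights chosen by the Dirichlet principle \cite{lyonsperes}. Write $\mathcal E(\chi)=\sum_{i<j}w_{ij}(\chi_i-\chi_j)^2$ and $d(U)=\sum_{i\in U}d_i$.

\begin{lemma}\label{lem:local}
Let $S\subseteq U\subseteq\Or$, and let $\chi\in\mathbb R^K$ equal $1$ on $S$ and $0$ outside $U$. Then
\[
\alpha^2\sum_{j\in\Or}\Big(\sum_{k\in S}w_{jk}\Big)^2D_j\leq2H\,d(U)\,\mathcal E(\chi).
\]
\end{lemma}

\begin{lemma}\label{lem:count}
For any trust matrix and any $k\in\Or$,
\[
\E N_k\leq\frac{3D_k}{1-\alpha},\qquad
\E R_k\leq\frac{D_k}{(1-\alpha)(1-2\varepsilon)}.
\]
Moreover, if $t_{jk}=1$, then $D_j\leq(1+\E N_k)/\alpha$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We construct the network, bound $H$, and then apply Lemma \ref{lem:local} to one piece of the network at a time.

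Let $J=\lceil(K-1)/(\Delta-2)\rceil$, so that $3m\leq J\leq6K/\Delta$. Let $h\geq0$ be the least integer with $3m4^h\geq J$. Then
\begin{equation}\label{eq:h}
4^h\leq8K/(m\Delta).
\end{equation}
Put $\lambda_i=\max\{1,2^{2i-h}\}$ for $-1\leq i\leq h$. A \emph{segment} of level $i\geq0$ is a path with $3\lambda_i$ nodes.

Start with $m$ segments of level $0$, which have three nodes each, and join their middle nodes to agent $1$. For $0\leq i<h$, join the last node of every segment of level $i$ to the first nodes of two new segments of level $i+1$. The result is a tree $\mathcal T$, rooted at agent $1$, with $m$ identical branches. Each branch has $J_*=3\sum_{i=0}^h2^i\lambda_i$ nodes, and
\[
3\cdot4^h\leq J_*\leq10\cdot4^h.
\]
Next, connect the first nodes of the $m$ segments of level $0$ by a path with $m-1$ edges. Then remove nodes of degree one outside level $0$, one at a time, until $J$ ordinary nodes remain. We call these nodes the \emph{skeleton}. The skeleton is connected and its nodes have degree at most three.

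Finally, attach the other $K-1-J$ agents as pendant nodes to the skeleton, as evenly as possible. We have
\[
\max\{1,\Delta/6\}\leq(K-1)/J\leq\Delta-2.
\]
Hence a skeleton node and its pendant nodes together number between $\Delta/12$ and $\Delta-2$. In particular, all ordinary degrees are at most $\Delta$.

To bound $H$, let $n_j$ be the number of descendants of $j$ in the unpruned tree $\mathcal T$, counting $j$ itself. For a skeleton node $k$, put $\psi_k=2\Delta\sum_jn_j$, where the sum runs over the ordinary nodes on the path in $\mathcal T$ from agent $1$ to $k$, including $k$. Give the pendant nodes of $k$ the value $\psi_k+1$, and put $\psi_1=0$. The $m-1$ extra edges join nodes with equal values. Since $n_k$ exceeds the sum of $n_j$ over the children $j$ of $k$ by at least one,
\[
\sum_jw_{kj}(\psi_k-\psi_j)\geq2\Delta-\Delta\geq d_k
\]
at every skeleton node. At a pendant node the same sum equals $1$. Thus $(I-Q)\psi\geq\one$ on $\Or$, and $H\leq\max_k\psi_k$ because $(I-Q)^{-1}$ is non-negative. A node $j$ of level $i$ has $n_j\leq2^{-i}J_*$, and $\sum_{i=0}^h2^{-i}\lambda_i\leq4$. Therefore
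\begin{equation}\label{eq:Hbound}
H\leq1+24\Delta J_*\leq241\Delta4^h.
\end{equation}

Now let $\sigma$ be a non-empty segment of level $i$ in the pruned skeleton. Let $S_0$ consist of $\sigma$ and, if $i\geq1$, the last node of its parent segment. Put $r=\lambda_{i-1}$, so that $r\leq\lambda_i\leq4r$. On the skeleton define
\[
\chi_k=\max\{0,1-\mathrm{dist}(k,S_0)/r\}.
\]
Put $\chi_1=0$, and give each pendant node the value of its neighbor.

If $i\leq1$, then $r=1$ and $\chi$ vanishes on the rest of the skeleton. If $i\geq2$, then the parent, sibling and child segments of $\sigma$ all had at least $3r$ nodes before pruning. The support of $\chi$ in the skeleton then consists of $S_0$ and at most four paths with at most $r-1$ nodes each, and it contains no follower. In both cases the support has at most $16r$ skeleton nodes, and $\chi$ changes by at most $1/r$ along each edge. So the full support $U$ of $\chi$ satisfies
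\[
d(U)\leq32\Delta r,\qquad\mathcal E(\chi)\leq48/r.
\]

Let $S$ consist of $S_0$ and its pendant nodes. Each $j\in\sigma$ has a neighbor in $S_0$, and hence at least $\Delta/12$ neighbors in $S$. Lemma \ref{lem:local} and \eqref{eq:Hbound} give
\begin{equation}\label{eq:segment}
\sum_{j\in\sigma}D_j\leq C_\alpha H/\Delta\leq C_\alpha4^h.
\end{equation}
There are fewer than $m2^{h+1}$ segments. By Lemma \ref{lem:count}, a pendant node $j$ of $k$ has $D_j\leq C_\alpha(1+D_k)$. With \eqref{eq:h} we obtain
\begin{equation}\label{eq:total}
\sum_{k\in\Or}d_kD_k\leq C_\alpha(K+\Delta m8^h)\leq C_\alpha K\sqrt{\frac K{m\Delta}}.
\end{equation}
Lemma \ref{lem:count} and $W\geq K-1$ finish the proof.
\end{proof}

A switch could be mere sampling noise around an opinion that hardly moves. For bounded degrees, however, full relapses occur to the same order.

\begin{proposition}\label{prop:relapse}
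Fix $\alpha$, $\Delta$, $\varepsilon$ and $p_*>0$. There are constants $c,C>0$, depending only on these, such that every network with mutual trust, ordinary degrees at most $\Delta$ and $p[0]\geq p_*$ satisfies
\[
\PP\Big(\sum_{k\in\Or}R_k\leq cK\sqrt{K/m}\Big)\leq C\sqrt{m/K}.
\]
The networks of Proposition \ref{prop:upper} have $\E\sum_kR_k\leq CK\sqrt{K/m}$.
\end{proposition}

\begin{proof}
The last claim follows from \eqref{eq:total} and Lemma \ref{lem:count}. For the first, choose an integer $\kappa$ with $(1-\alpha)^\kappa\leq\varepsilon$.

Let $k\in\Or$ not be a follower, and suppose that $k$ switches at step $n$. It has at most $\Delta$ neighbors $j$, all ordinary and with $t_{jk}\geq1/\Delta$. They have just seen $k$ take both actions, so $X_j[n+2]$ and $1-X_j[n+2]$ are at least $\beta/\Delta$. In one round, each of these quantities keeps at least the fraction $1-\alpha$ of its value. They therefore remain at least $\gamma=\beta(1-\alpha)^{2\kappa}/\Delta$ for the next $2\kappa$ rounds. Thus, given $\mathcal F_{n+1}$, the following has probability at least $\eta=\gamma^{2\kappa\Delta}$: from time $n+2$ on, all neighbors of $k$ take action $0$ for $\kappa$ rounds and then action $1$ for $\kappa$ rounds. On this event $k$ relapses between times $n+\kappa+2$ and $n+2\kappa+2$.

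Start such a trial at the first switch of $k$. After a trial started at step $n$, start the next one at the first switch at a step $n'\geq n+2\kappa$. There are at least $N_k/(2\kappa)$ trials, and different successes give different relapses. If $\xi$ is the indicator of success in a trial, then the conditional mean of $e^{\eta/2-\xi}$ at its start is at most $e^{\eta/2}(1-\eta/2)\leq1$. Put $\theta=\eta/(4\kappa)$. Multiplying over the trials and using Fatou's lemma gives $\E e^{\theta N_k-R_k}\leq1$, whence $\E(\theta N_k-R_k)^+\leq1$.

For followers we use $N_k\leq2\sum_nA_k[n]$. Summing \eqref{eq:mass} over $x=P^nY[0]$, $n\geq0$, gives
\begin{equation}\label{eq:followers}
\sum_{k\in\Or:\,w_{k1}>0}\E N_k\leq2W/\alpha.
\end{equation}
Altogether $\sum_kR_k\geq\theta W\bar N/\Delta-\Xi$, where $\Xi\geq0$ and $\E\Xi\leq K+2\Delta K/\alpha$. By increasing $C$ we may assume that $K/m$ is large enough for Proposition \ref{prop:lower} to apply. That proposition and Markov's inequality for $\Xi$ prove the claim.
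\end{proof}

Inequality \eqref{eq:followers} also shows that $\E[\bar N]\leq2\Delta/\alpha$ when everybody is a follower, as stated in Section II.

We next consider the continuous-time voter model. Opinions lie in $\{0,1\}$, and each ordinary agent $k$, at rate one, copies an agent $j$ chosen with probability $t_{kj}$. Here $N_k$ counts the changes of opinion of agent $k$.

\begin{proposition}\label{prop:voter}
Start the voter model with all ordinary agents at $1$. Then $\E[\bar N]\geq\frac16\sqrt{W/(m\Delta)}$ on every network with mutual trust. On the networks of Proposition \ref{prop:upper}, $\E[\bar N]\leq C\sqrt{K/(m\Delta)}$ for an absolute constant $C$.
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the generator and let $P_t=e^{t(Q-I)}$. In state $x$, agent $j$ changes at rate $q_j=\sum_kt_{jk}|x_j-x_k|$. We have $u(x)=0$ and $v(x)\leq z(x)$, where $z(x)=\sum_jd_jq_j$. The expected time integral of $z$ along the process is $W\E[\bar N]$.

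Take $L=W/(4m)$ and $s=\sqrt{L\Delta}$, and define
\[
g(x)=\frac1L\Big(\int_0^Lf(P_tx)\,dt-\int_0^{2L}\ip{P_tx}{\one}\,dt\Big).
\]
Since $\ip{P_t\one}{\one}\geq W-mt$, we get $g(\one)\leq-W/2$ as in \eqref{eq:ends}. The generator maps $\ip{P_tx}{\one}$ to its derivative in $t$, and it maps $f(P_tx)$ to $\frac d{dt}f(P_tx)+\sum_jq_jf(P_t\mathbf e_j)$. The computation in \eqref{eq:telescope} and \eqref{eq:sym} therefore gives
\[
\mathcal Gg(x)\leq\frac s{2L}v(x)+\frac\Delta sz(x)\leq\frac32\sqrt{\frac\Delta L}\,z(x).
\]
The process is absorbed at $0$, so Dynkin's formula yields $W/2\leq\frac32\sqrt{\Delta/L}\,W\E[\bar N]$. This is the lower bound.

For the upper bound, take $\phi$ and $b_i$ from the proof of Lemma \ref{lem:local}, and let $M(x)=\ip{\phi}{x}$. Then
\[
\mathcal G(M^2)=-2M\sum_ib_ix_i+\sum_jq_jd_j^2\phi_j^2.
\]
Each agent holds opinion $1$ for an expected total time of at most $H$. Hence Dynkin's formula gives
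\[
\sum_{j\in S}d_j^2\E N_j\leq2H\,d(U)\,\mathcal E(\chi).
\]
Skeleton nodes have $d_j\geq\Delta/12$, and a pendant node of $k$ changes at most $N_k+1$ times. So \eqref{eq:segment} and \eqref{eq:total} hold with $\E N_j$ in place of $D_j$ and with absolute constants.
\end{proof}

The last proposition shows that a bounded number of neighbors and trusts bounded away from zero do not suffice for the lower bound, even with a single follower.

\begin{proposition}\label{prop:biased}
Let $K\geq3$. For $k\in\Or$, let $t_{k,k-1}=2/3$ and $t_{k,\min\{k+1,K\}}=1/3$. Then the RA model with $Y[0]=\one$ satisfies $\E\sum_kN_k\leq C_\alpha K$.
\end{proposition}

\begin{proof}
Columns $2$ and $K$ of $Q$ sum to $2/3$, and the other columns sum to $1$. Hence
\[
\sum_{k\in\Or}X_k[n]+\frac\alpha3\sum_{l<n}\big(X_2[l]+X_K[l]\big)
\]
is a martingale. Its increment at step $n$ has conditional variance at least $\frac49\alpha^2\sum_kX_k[n](1-X_k[n])$. Applying the triangle inequality to its standard deviation and letting $n\to\infty$, we get
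\begin{equation}\label{eq:sd}
2\Big(\sum_{k\in\Or}D_k\Big)^{1/2}\leq\sum_{k\in\{2,K\}}\sum_{l\geq0}\sqrt{\Var X_k[l]}.
\end{equation}

We have $\E X_k[l]=\PP(\tau_k>l)$, where $\tau_k$ is the time at which the Markov chain with matrix $(1-\alpha)I+\alpha T$, started at $k$, reaches $1$. This time is a sum of $k-1$ independent passage times from $j$ to $j-1$. Each is stochastically dominated by the corresponding passage time of the same biased walk on $\mathbb Z$, which has a finite fourth moment. Thus $\E(\tau_k-\E\tau_k)^4\leq C_\alpha K^2$, and
\[
\Var X_k[l]\leq\PP(\tau_k>l)\PP(\tau_k\leq l)\leq\frac{C_\alpha K^2}{|l-\E\tau_k|^4}.
\]
We use this bound when $|l-\E\tau_k|>\sqrt K$, and the bound $1$ otherwise. The right side of \eqref{eq:sd} is then at most $C_\alpha\sqrt K$, and Lemma \ref{lem:count} completes the proof.
\end{proof}

\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
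We use the tour around a spanning tree that is familiar from cover time bounds \cite{aleliunas}. Choose a spanning tree of the network and a closed walk from agent $1$ that crosses each of its edges twice. List the ordinary agents in the order of their first visits. In this order, assign them consecutive intervals of lengths $d_i$ that fill $[0,W)$. Let $\hat x$ be the function that equals $x_i$ on the interval of $i$ and $0$ on $[W,\infty)$.

The successive values of $\hat x$ form a subsequence of the values of $x$ along the walk, which ends at $x_1=0$. Non-zero weights are at least $1$, so the total variation of $\hat x$ is at most $2v(x)$.

For integers $l\geq0$, let $\bar x_l$ be the average of $\hat x$ over the block $[ls,(l+1)s)$, and put
\[
f(x)=s\sum_l\bar x_l^2.
\]
Then \eqref{eq:f1} follows from the Cauchy--Schwarz inequality on each block. Since $\bar x_l\geq0$ and $s\sum_l\bar x_l=\ip{x}{\one}$, we get \eqref{eq:f2}. The identity $f(y)-f(x)=s\sum_l(\bar y_l-\bar x_l)(\bar y_l+\bar x_l)$ gives \eqref{eq:f4}.

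Let $\omega_l\leq1$ be the oscillation of $\hat x$ on block $l$. The variance of $\hat x$ on that block is at most $\omega_l^2/4\leq\omega_l/4$, and $\sum_l\omega_l\leq2v(x)$. Therefore $\ip{x}{x}-f(x)\leq sv(x)/2$. Adding $\ip{x}{\one}-\ip{x}{x}=u(x)$ proves \eqref{eq:f3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
Reveal the entries of $B$ one at a time. The $j$th increment of the conditional expectation of $F(B)$ equals $\gamma_j(B_j-x_j)$, where $\gamma_j$ depends only on the earlier entries and $|\gamma_j|\leq c_j$. Since $e^t\leq1+t+t^2$ for $|t|\leq1$, the exponential of this increment has conditional mean at most $\exp(c_j^2x_j(1-x_j))$. Multiplying these bounds gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $\phi$ minimize $\mathcal E$ among the vectors that equal $1$ on $S$ and $0$ outside $U$. Truncation does not increase $\mathcal E$, so we may take $0\leq\phi\leq\one$. For $i\in\Or$, put $b_i=\sum_jw_{ij}(\phi_i-\phi_j)$. By minimality, $b_i=0$ on $U\setminus S$. Also $b_i\geq0$ on $S$ and $b_i\leq0$ outside $U$. Summation by parts gives
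\[
\sum_{i\in S}b_i=\sum_{i\in\Or}\phi_ib_i=\mathcal E(\phi)\leq\mathcal E(\chi).
\]

Let $M[n]=\ip{\phi}{Y[n]}$ and $\tilde M[n]=\E[M[n+1]\mid Y[n]]$. Both lie in $[0,d(U)]$. By \eqref{eq:noise} and self-adjointness,
\[
M[n]-\tilde M[n]=\alpha\sum_{i\in\Or}b_iX_i[n]\leq\alpha\sum_{i\in S}b_iX_i[n].
\]
The variance of $M[n+1]$ given $Y[n]$ is
\[
V[n]=\alpha^2\sum_{j\in\Or}\Big(\sum_kw_{jk}\phi_k\Big)^2X_j[n](1-X_j[n]).
\]
On the other hand,
\begin{align*}
\E V[n]&=\E\big[M[n+1]^2\big]-\E\big[\tilde M[n]^2\big]\\
&\leq\E\big[M[n+1]^2\big]-\E\big[M[n]^2\big]\\
&\quad+2\alpha\,d(U)\sum_{i\in S}b_i\E X_i[n].
\end{align*}
Sum over $n$. Since $\E[M[n]^2]\to0$, the telescoping part is non-positive. By \eqref{eq:H}, the remainder is at most $2H\,d(U)\,\mathcal E(\chi)$. Finally, $\sum_kw_{jk}\phi_k\geq\sum_{k\in S}w_{jk}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Write $x=X_k[n]$, $y=(TA[n])_k$ and $x'=X_k[n+1]=(1-\alpha)x+\alpha y$. Expanding the product gives
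\[
x'(1-x')\geq\beta\big(x(1-y)+y(1-x)\big)\geq\beta|x-y|.
\]
Since $|x'-x|=\alpha|x-y|$, the expected total variation of $X_k$ is at most $D_k/(1-\alpha)$. Each relapse contributes at least $1-2\varepsilon$ to this variation, which proves the bound on $\E R_k$.

The probability of a switch at step $n$ is
\[
\E|x'-A_k[n]|\leq\E|x'-x|+2\E[x(1-x)].
\]
Summing over $n$ proves the bound on $\E N_k$.

If $t_{jk}=1$, put $\delta[n]=|X_j[n]-A_k[n]|$. By \eqref{eq:ra},
\[
\delta[n+1]\leq(1-\alpha)\delta[n]+|A_k[n+1]-A_k[n]|,
\]
so $\sum_n\delta[n]\leq(1+N_k)/\alpha$. The last claim follows because $X_j[n](1-X_j[n])\leq\delta[n]$.
\end{proof}

\begin{thebibliography}{14}

\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, no.~345, pp. 118--121, 1974.

\bibitem{leshem}
A.~Leshem and A.~Scaglione, ``The impact of random actions on opinion dynamics,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~4, no.~3, pp. 576--584, 2018.

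\bibitem{mobilia}
M.~Mobilia, ``Does a single zealot affect an infinite group of voters?'' \emph{Phys. Rev. Lett.}, vol.~91, no.~2, 028701, 2003.

\bibitem{ghaderi}
J.~Ghaderi and R.~Srikant, ``Opinion dynamics in social networks with stubborn agents,'' \emph{Automatica}, vol.~50, no.~12, pp. 3209--3215, 2014.

\bibitem{adl19}
O.~Abrahamsson, D.~Danev, and E.~G. Larsson, ``Opinion dynamics with random actions and a stubborn agent,'' arXiv:1912.04183, 2019.

\bibitem{wai}
H.~Wai, A.~Scaglione, and A.~Leshem, ``Active sensing of social networks,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, no.~3, pp. 406--419, 2016.

\bibitem{adl24}
O.~Abrahamsson, D.~Danev, and E.~G. Larsson, ``Strong convergence of a random actions model in opinion dynamics,'' arXiv:2401.16574, 2024.

\bibitem{acemoglu}
D.~Acemoglu, G.~Como, F.~Fagnani, and A.~Ozdaglar, ``Opinion fluctuations and disagreement in social networks,'' \emph{Math. Oper. Res.}, vol.~38, no.~1, pp. 1--27, 2013.

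\bibitem{berenbrink}
P.~Berenbrink, G.~Giakkoupis, A.-M. Kermarrec, and F.~Mallmann-Trenn, ``Bounds on the voter model in dynamic networks,'' arXiv:1603.01895, 2016.

\bibitem{becchetti}
L.~Becchetti, A.~Clementi, A.~Korman, F.~Pasquale, L.~Trevisan, and R.~Vacus, ``On the role of memory in robust opinion dynamics,'' arXiv:2302.08600, 2023.

\bibitem{cooper}
C.~Cooper, M.~Dyer, A.~Frieze, and N.~Rivera, ``Discordant voting processes on finite graphs,'' \emph{SIAM J. Discrete Math.}, vol.~32, no.~4, pp. 2398--2420, 2018.

\bibitem{mcdiarmid}
C.~McDiarmid, ``Concentration,'' in \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}. Springer, 1998, pp. 195--248.

\bibitem{lyonsperes}
R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{aleliunas}
R.~Aleliunas, R.~M. Karp, R.~J. Lipton, L.~Lov\'asz, and C.~Rackoff, ``Random walks, universal traversal sequences, and the complexity of maze problems,'' in \emph{Proc. 20th Annu. Symp. Found. Comput. Sci.}, 1979, pp. 218--223.

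\end{thebibliography}
\end{document}
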